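# Cost-Aware Spectrum Access over Heterogeneous Channels: An Index Policy and a Sharp Tractability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies cost-aware opportunistic spectrum access when the reward, the sensing cost and the transmission cost depend on the channel. Each of $K$ channels is independently idle or busy. A user senses channels one at a time, and then transmits over a sensed channel, transmits over an unsensed one, or gives up the frame. Gan, Zhou, Yang and Shen solved this problem when all channels share the three parameters. We ask how much the channels may differ before the problem becomes intractable.

We measure heterogeneity by an explicit ratio $\rho$ between the benefit and the cost of sensing two channels in succession. For $\rho\le1$, an index policy computed in $O(K^2\log K)$ operations is optimal. For every $\epsilon>0$, the problem is strongly NP-hard on instances with $\rho\le1+\epsilon$. The problem is tractable if only the rewards vary or only the sensing costs vary. It is hard if both vary, and also if only the transmission costs vary. For any fixed number of distinct net rewards, we give a polynomial-time algorithm. In the language of optimal search, Pandora's problem with nonobligatory inspection is thus hard already for two-point distributions with identical inspection costs.

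## I. Introduction

A cognitive radio spends energy and time to learn whether a channel is idle, and spends energy again to transmit. Gan, Zhou, Yang and Shen [1] modeled this with Bernoulli channels and three parameters: a mean reward, a mean sensing cost and a mean transmission cost. Their optimal policy examines the channels in descending order of idle probability, and two thresholds decide whether to *sense*, to *guess* (transmit without sensing), or to *quit*.

In practice, channels lie in different bands, support different rates and need different transmit powers. The remark after [1, Theorem 1] says, without details, that the solution extends to channel-dependent parameters. The dynamic program over subsets of channels does extend, but the structure that makes it efficient does not. With only two channels, it can be strictly best to start with the worse channel and to keep sensing after finding it idle (Section V).

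This raises a question about each of the three parameters. Which of them must be shared by the channels, and how closely, for an optimal policy to be efficiently computable?

### A. Main Contributions

First, we introduce an index policy and a heterogeneity ratio $\rho$. The policy is optimal whenever $\rho\le1$, even if all parameters vary. In general its loss is at most $(\rho-1)^+$ times the sum of the sensing costs.

Second, we show that the constant $1$ is sharp. Instances with $\rho\le1+\epsilon$ are strongly NP-hard, and the index policy is suboptimal on some of them.

Third, we classify all eight choices of which parameters may depend on the channel. Three are tractable and five are strongly NP-hard. In the hard cases, efficient online learning is also impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Fourth, we give an exact polynomial-time algorithm, for arbitrary $\rho$, when the net rewards take a bounded number of values. This covers a radio with a fixed menu of rate and power settings.

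### B. Relation to the State of the Art

Without guessing, the problem is solved by Weitzman's rule [2], whose value has a convenient form due to Kleinberg, Waggoner and Weyl [3]. With guessing, it is a two-point case of Pandora's problem with nonobligatory inspection, studied for wireless channels in [4], [5] and in economics in [6].

Two heterogeneous two-point classes have been solved before. Guha, Munagala and Sarkar [4] treat a common reward with arbitrary sensing costs, which has $\rho=0$. Doval [6] treats equal inspection costs and a common low prize, which here means that only the rewards vary. Theorem 1 extends the first class to all $\rho\le1$. Theorem 3 shows that the second class becomes hard once a single sensing cost may exceed the others by a factor $1+\epsilon$.

For general distributions, Fu, Li and Liu [7] and Beyhaghi and Cai [8] proved a two-phase structure theorem, building on [4], and gave approximation schemes. Recent work extends the schemes to multiple selections [9]. Our Lemma 2 is the two-state form of that structure theorem.

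The closest hardness result is in [7]. It reduces from Partition and uses the three-point support $\{0,\frac12,1\}$, unequal costs and exponentially small probabilities. We borrow from it the use of one high-index box as the only sensible guess, together with many boxes of small success probability. Our encoding is different: it reduces from Vertex Cover and needs only two states per channel. By Theorem 2, such a reduction must use an unbounded number of prize values unless $\mathrm P=\mathrm{NP}$.

### C. Paper Outline

Section II sets up the model. Section III gives the algorithms, and Section IV gives the hardness results. Section V works through two examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

Consider one frame and channels $[K]=\{1,\dots,K\}$, with $K\ge2$. The user senses channels one by one, in an adaptive order. On stopping, it may *access* a sensed channel, *guess* an unsensed channel, or *quit* at no further cost.

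**Assumptions 1.**

1. The states $X_i$ are independent. Channel $i$ is idle ($X_i=1$) with probability $\theta_i\in(0,1)$ and busy with probability $q_i=1-\theta_i$.
2. Sensing channel $i$ reveals $X_i$ and costs $c_i>0$.
3. Transmitting over channel $i$ costs $p_i\ge0$ and earns $b_iX_i$, where $b_i>p_i$.

The numbers $b_i,c_i,p_i$ may also be the means of independent random quantities that are revealed after the corresponding action. The model of [1] is the case in which they do not depend on $i$. Let $J^*$ be the maximum expected net reward over all policies.

Write $x\vee y=\max\{x,y\}$ and $x^+=x\vee0$. Define

$$v_i=b_i-p_i,\qquad d_i=\frac{c_i}{\theta_i},\qquad \sigma_i=v_i-d_i,\qquad g_i=\theta_ib_i-p_i .$$

Here $v_i$ is the *net reward* of an idle channel, $\sigma_i$ is its reservation value, and $g_i$ is the value of guessing it. We have

$$g_i=\theta_i\sigma_i+\gamma_i,\qquad \gamma_i:=c_i-q_ip_i. \tag{1}$$

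So $\gamma_i$ is the advantage of guessing $i$ over sensing it and transmitting only if it is idle.

**Definition 1.** The *heterogeneity ratio* is

$$\rho=\max_{i\ne j}\frac{\theta_i\theta_j(v_j-v_i)}{c_i+\theta_ic_j}=\max_{i\ne j}\frac{\theta_j(v_j-v_i)}{d_i+c_j}. \tag{2}$$

To interpret $\rho$, suppose the user senses $i$ and, if it is idle, senses $j$ as well. In the first fraction, the denominator is the expected sensing cost. The numerator is the expected gain from switching to $j$ when both channels are idle.

## III. Optimal Offline Policy

We begin with two known facts and include their short proofs. For a set $S$ of channels and a real number $x$, let

$$Z_S=\max\{\sigma_i:i\in S,\ X_i=1\},\qquad W(x,S)=\mathbb E[x\vee Z_S],$$

where $Z_S=-\infty$ if no channel of $S$ is idle. The function $W$ is nondecreasing in both arguments. Since $(y\vee v_i)-d_i\le y\vee\sigma_i$, every $i\in S$ satisfies

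$$\theta_i\big[W(x\vee v_i,S\setminus i)-d_i\big]+q_iW(x,S\setminus i)\le W(x,S). \tag{3}$$

The state of the user is $(x,S)$, where $S$ is the set of unsensed channels and $x\ge0$ is the best net reward available from accessing or quitting. The *reservation rule* senses the channels of $S$ with $\sigma_i>x$ in descending order of $\sigma_i$. It accesses the first idle one, and takes $x$ if there is none.

**Lemma 1** ([2], [3])**.** *From state $(x,S)$, the reservation rule earns $W(x,S)$, and no policy that never guesses earns more.*

*Proof.* Conditioned on being reached, channel $i$ contributes $\theta_iv_i-c_i=\theta_i\sigma_i$. This gives the value. Optimality follows from (3) and $W(x,S)\ge x$ by induction on $|S|$. ∎

A *list policy* $(L,j)$ on $S$ consists of a *backup* $j\in S$ and a list $L=(i_1,\dots,i_k)$ of distinct channels in $S\setminus j$. It senses the list in order. At the first idle channel $i$, it switches to the reservation rule with $x=v_i$. If all listed channels are busy, it guesses $j$. With $R_t=\prod_{u<t}q_{i_u}$, its value is

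$$J(L,j)=\sum_{t=1}^kR_t\theta_{i_t}\big[W(v_{i_t},S\setminus\{i_1,\dots,i_t\})-d_{i_t}\big]+R_{k+1}g_j. \tag{4}$$

Let $U(S)$ be the largest such value, with $U(\emptyset)=-\infty$. Then $U$ is nondecreasing in $S$, and

$$U(S)=\max_{i\in S}\max\Big\{g_i,\ \theta_i\big[W(v_i,S\setminus i)-d_i\big]+q_iU(S\setminus i)\Big\}. \tag{5}$$

**Lemma 2** (cf. [4], [7], [8])**.** *Let $W^*=W(0,[K])$. Then $J^*=W^*\vee U([K])$.*

*Proof.* We show by induction on $|S|$ that the optimal value from $(x,S)$ is $W(x,S)\vee U(S)$. This value is achievable, and stopping at once earns no more. Suppose instead that the user senses $i$. Put $S'=S\setminus i$ and $x'=x\vee v_i$.

- If $U(S')\le W(x,S')$, both continuation values are given by $W$, and (3) applies.
- If $U(S')\ge W(x',S')$, the action earns $U(S')-c_i\le U(S)$.
- Otherwise $W(x,S')<U(S')<W(x',S')$. Then $x'=v_i$, and the action earns at most $U(S)$ by (5). ∎

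Lemma 2 leaves exponentially many lists to compare. The difficulty is that each term of (4) depends on all the channels that remain unsensed. Our policy keeps only the dependence on the backup. For $i\ne j$, define the *index*

$$\iota_{ij}=W(v_i,\{j\})-d_i=\sigma_i+\theta_j(\sigma_j-v_i)^+. \tag{6}$$

**Algorithm 1: Index Policy**

1. For each $j\in[K]$, form the following candidate.
   - Sense the channels $i\ne j$ with $\iota_{ij}>g_j$ in descending order of $\iota_{ij}$, until one is idle.
   - If the idle channel $i$ has $v_i\ge\sigma_j$, access it. Otherwise sense $j$, and access $j$ if it is idle and $i$ if it is not.
   - If no idle channel is found, guess $j$.
2. Compute the value of candidate $j$, which is
$$I_j=\mathbb E\big[g_j\vee\max\{\iota_{ij}:i\ne j,\ X_i=1\}\big].$$
3. Return the best of the $K$ candidates and the reservation rule.

Each value needs one sort, so the algorithm uses $O(K^2\log K)$ arithmetic operations. Let $J^{\rm ind}=W^*\vee\max_jI_j$ be the value of its output.

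**Theorem 1.** *Every instance satisfies*

$$0\le J^*-J^{\rm ind}\le(\rho-1)^+\sum_{i=1}^Kc_i .$$

*In particular, Algorithm 1 is optimal whenever $\rho\le1$.*

Appendix A contains the proof. Note that a candidate senses at most one more channel after it has found an idle one.

The same algorithm also covers Doval's class, where $\rho$ can be arbitrarily large. The tractability of this class is due to [6]. Appendix B gives a direct proof in our setting.

**Proposition 1.** *If neither $c_i$ nor $p_i$ depends on $i$, then Algorithm 1 is optimal.*

A third tractable regime places no restriction on the sensing costs or on $\rho$.

**Theorem 2.** *If $v_1,\dots,v_K$ take $r$ distinct values, an optimal policy can be computed in $O\big(rK^2(1+K/r)^r\big)$ arithmetic operations.*

The proof, in Appendix C, shows that channels with equal net reward enter an optimal list in ascending order of $d_i$. The optimal list is therefore an interleaving of prefixes of $r$ sorted sequences.

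**Remark.** Theorem 2 relies on each channel having two states. With three states, the problem is NP-hard even when only three prize values occur in the whole instance [7].

## IV. Hardness beyond the Threshold

We now show that no efficient algorithm can solve the problem on a larger range of $\rho$, unless $\mathrm P=\mathrm{NP}$.

**Theorem 3.** *Fix $\epsilon>0$ and either of the following classes.*

- *(a) All channels have the same reward and the same sensing cost.*
- *(b) All transmission costs are zero. All sensing costs are equal except one, which is larger by a factor of at most $1+\epsilon$.*

*In that class it is NP-hard to compute $J^*$ within additive error $K^{-60}$. This holds even if $\rho\le1+\epsilon$ and all parameters are rationals in $[0,1]$ with denominators polynomial in $K$. Moreover, the class contains instances with $\rho\le1+\epsilon$ and $J^{\rm ind}<J^*$.*

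The proof is in Appendix D, and its idea is as follows. We give many channels nearly equal indices, so that the dependence discarded in (6) decides the order. Most channels are forced into a fixed order, apart from one optional swap for each vertex of a graph. Each swap has a small price. For each edge there is one more channel, which can be inserted with a profit exactly when the swap at one of its endpoints has been made. The best list then corresponds to a minimum vertex cover.

**Corollary 1.** *With arbitrary idle probabilities, the complexity of computing $J^*$ is as follows.*

| Parameters that may depend on the channel | Complexity |
|---|---|
| none, or $c$ only | $O(K^2\log K)$ operations |
| $b$ only | $O(K^2\log K)$ operations |
| $b$ and $c$ | strongly NP-hard |
| $p$, alone or with any others | strongly NP-hard |

*Proof.* The first row has $\rho=0$, so Theorem 1 applies. The other rows follow from Proposition 1, Theorem 3(b) and Theorem 3(a), respectively. ∎

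The online algorithm of [1] solves an estimated offline problem in every exploitation frame. A standard simulation argument (see, e.g., [10]) shows that no learner avoids the offline difficulty. Suppose that the frames are i.i.d. The regret over $T$ frames is $TJ^*$ minus the expected total net reward.

**Corollary 2.** *Fix $\epsilon,\alpha>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no strategy running in time $\mathrm{poly}(K,T)$ has regret at most $\mathrm{poly}(K)\,T^{1-\alpha}$ on all the instances in either class of Theorem 3.*

*Proof.* Choose $T=\mathrm{poly}(K)$ so that the regret per frame is at most $K^{-60}/2$. Regret is nonnegative, so the expected average net reward is within $K^{-60}/2$ of $J^*$. The net reward of a frame lies in $[-K-1,1]$. By Hoeffding's inequality, polynomially many independent simulations therefore estimate $J^*$ within $K^{-60}$ with probability at least $3/4$. ∎

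## V. Numerical Results

Both examples have a common reward and a common sensing cost. All values are exact.

### A. Below the Threshold

Let $b_i=20$, $c_i=1$, $\theta=(\frac12,\frac14)$ and $p=(0,4)$. Then $\rho=0.4$, $\sigma=(18,12)$, $g_1=10$ and $\iota_{21}=13$.

The optimal policy first senses channel 2, although it is less often idle and more expensive to use. If channel 2 is idle, the user also senses channel 1. If it is busy, the user guesses channel 1. This earns $10.75$, whereas a policy that always accesses the first idle channel earns at most $10.5$. So neither Lemma 1 nor Lemma 2 of [1] carries over to unequal transmission costs.

### B. Above the Threshold

Let $b_i=100$, $c_i=1$, $\theta=(\frac14,\frac1{10},\frac1{50})$ and $p=(0,60,8)$. Then $\rho=15/11$ and $\sigma=(96,30,42)$.

Algorithm 1 uses backup 1 and the order $(2,3)$, and earns $27.224$. The optimum is the list policy with the same backup and order, which earns $27.227$. After finding channel 2 idle and channel 1 busy, it goes on to sense channel 3, because $\sigma_3>v_2$. The reduction in Appendix D is built from this three-channel effect.

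## VI. Discussions and Conclusions

The tractability of the model in [1] survives channel-dependent parameters up to $\rho=1$, and no further in the worst case. It also survives if only the rewards vary, or if there are few distinct net rewards. Of the three parameters, the transmission cost is the only one whose variation alone makes the problem hard.

Our hardness result concerns inverse-polynomial accuracy, so it is compatible with the approximation schemes of [7], [8]. We have not optimized the exponent $60$. It remains open whether the exponent of $K$ in Theorem 2 can be made independent of $r$.

## Appendix

### A. Proof of Theorem 1

By Lemma 2, it suffices to bound $J(L,j)-I_j$ for each list policy on $[K]$. Fix $(L,j)$ and put

$$\phi(x)=x+\theta_j(\sigma_j-x)^+,\qquad \epsilon_i=(\rho-1)^+(d_i+c_j).$$

By (2), we have $\theta_j(\sigma_j-v_i)=\theta_j(v_j-v_i)-c_j\le d_i+\epsilon_i$. The right side is positive, so

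$$\theta_j(\sigma_j-v_i)^+\le d_i+\epsilon_i. \tag{7}$$

Consider $i=i_t$ and let $B=[K]\setminus\{j,i_1,\dots,i_t\}$. Averaging over $X_j$ first, the bracket in (4) equals $\mathbb E[\phi(v_i\vee Z_B)]-d_i$.

If $Z_B\le v_i$, then $\phi(v_i\vee Z_B)-d_i=\iota_{ij}$. Otherwise $Z_B=\sigma_l>v_i$ for some idle $l\in B$, and (7) gives

$$\phi(\sigma_l)-d_i\le\sigma_l+\theta_j(\sigma_j-v_i)^+-d_i\le\iota_{lj}+\epsilon_i .$$

Let $Y=g_j\vee\max\{\iota_{lj}:l\ne j,\ X_l=1\}$, so that $I_j=\mathbb E[Y]$. The two cases show that the bracket is at most

$$\mathbb E[\,Y\mid i_t\text{ is the first idle channel of }L\,]+\epsilon_{i_t}.$$

The conditioning event has probability $R_t\theta_{i_t}$. When no listed channel is idle, we still have $Y\ge g_j$. Therefore

$$J(L,j)\le I_j+\sum_tR_t\theta_{i_t}\epsilon_{i_t}\le I_j+(\rho-1)^+\Big(\sum_{i\in L}c_i+c_j\Big),$$

where we used $\theta_id_i=c_i$ and $\sum_tR_t\theta_{i_t}\le1$. ∎

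### B. Proof of Proposition 1

Write $c$ and $p$ for the common costs, and let $C(S)=\max_{j\in S}W(g_j,S\setminus j)$. Since $\iota_{ij}\ge\sigma_i$, we have $\max_jI_j\ge C([K])$. By Lemma 2, it suffices to prove $U(S)\le C(S)$.

We use induction on $|S|$. Clearly $g_i\le C(S)$ for $i\in S$. By (5), it remains to show that $Q\le C(S)$ for distinct $i,j\in S$, where $B=S\setminus\{i,j\}$ and

$$Q=\mathbb E[\ell(Z_B)],\qquad \ell(z)=\theta_i\big[W(v_i\vee z,\{j\})-d_i\big]+q_i(g_j\vee z).$$

*Case I: $\sigma_j\le v_i$.* Here $\ell(z)\le\theta_i(\sigma_i\vee z)+q_i(g_j\vee z)\le W(g_j\vee z,\{i\})$. Hence $Q\le W(g_j,S\setminus j)$.

In the remaining cases $g_i<v_i<\sigma_j$, so

$$\ell(z)=-c+\theta_i\theta_j(\sigma_j\vee z)+\theta_iq_j(v_i\vee z)+q_i(g_j\vee z).$$

Put $u(z)=\theta_j(\sigma_j\vee z)+q_j(g_i\vee z)$. Then $\mathbb E[u(Z_B)]=W(g_i,S\setminus i)$. From (1) and $g_i=\theta_iv_i-q_ip$, we get

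$$u(-\infty)-\ell(-\infty)=\theta_ic. \tag{8}$$

*Case II: $v_i<\sigma_j$ and $v_i\le g_j$.* For $z\le g_j$, the function $u-\ell$ is nondecreasing because $g_i<v_i$. It is therefore positive by (8). For $z\ge g_j$, it equals $c+q_i\theta_j(\sigma_j-z)^+>0$. Hence $Q\le W(g_i,S\setminus i)$.

*Case III: $g_j<v_i<\sigma_j$.* Define

$$B'=\{l\in B:\sigma_l>g_j\},\quad D=B'\cup\{i,j\},\quad R=\prod_{l\in D}q_l,\quad F=\mathbb E[Z_D;\,Z_D>-\infty].$$

The function $\ell$ is constant for $z\le g_j$, so $Q=\mathbb E[\ell(Z_{B'})]$. For $z>g_j$, inequality (3) gives $\ell(z)\le W(z,\{i,j\})$. By (1) and (8),

$$\ell(-\infty)=\theta_j\sigma_j+q_j\theta_i\sigma_i+q_j\gamma_i-\theta_ic\le\theta_j\sigma_j+q_j\theta_i\sigma_i+q_iq_j(c-p).$$

Since $\sigma_j>\sigma_i$, these two bounds give $Q\le F+R(c-p)$. Now let $k\in D$ have the smallest reservation value. Then

$$C(S)\ge W(g_k,D\setminus k)\ge F+\frac{R}{q_k}(g_k-\theta_k\sigma_k)=F+R\Big(\frac c{q_k}-p\Big)\ge Q.\qquad ∎$$

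### C. Proof of Theorem 2

Fix the backup $j$. Formula (4) depends on each other channel only through its triple $(q,v,d)$, and it makes sense for any collection of such triples.

**Lemma 3.** *Replacing a triple $(q,v,d)$ by two pieces $(x,v,d)$ and $(q/x,v,d)$, where $q\le x\le1$, does not change the maximum of (4) over lists.*

*Proof.* A list of the original system keeps its value if the triple is replaced by its two pieces in succession, or if both pieces stay unlisted. This uses the fact that a piece does not affect $W(v,\cdot)$, because its reservation value is below $v$.

Conversely, fix a list of the split system. If neither piece is listed, its value does not depend on $x$. Otherwise, let $x$ denote the busy probability of the first listed piece. The terms of (4) before that piece do not depend on $x$, and its own term is affine in $x$. Every later term, including the guess term, is $x$ times an affine function of $q/x$, and so is affine in $x$.

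The value is therefore largest at $x=q$ or $x=1$. At either endpoint one piece is never idle, and we obtain the value of a list of the original system. ∎

Using Lemma 3, merge all channels other than $j$ that have the same pair $(v,d)$.

**Lemma 4.** *Let $i,l\ne j$ satisfy $v_i=v_l$ and $d_i>d_l$. Every optimal list that contains $i$ contains $l$ in an earlier position.*

*Proof.* Suppose not. Let $\delta=d_i-d_l$ and $0<\tau<\min\{\theta_i,\theta_l\}$. From each of $i$ and $l$, split off in place a piece with idle probability $\tau$. By Lemma 3, the resulting list is optimal for the split system.

Let $R'$ and $R''$ be the probabilities that the list reaches the piece of $i$ and the piece of $l$, with $R''=0$ if $l$ is unlisted. Exchange these two pieces. No probability $R_t$ changes, and the terms of (4) change as follows.

- The terms of the two pieces gain $\tau\delta(R'-R'')$ in total, since neither piece affects $W(v_i,\cdot)$.
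- Consider the listed channels between the two pieces, or after the first piece if $l$ is unlisted. For each of them, one unsensed reservation value drops by $\delta$, so its bracket drops by at most $\tau\delta$. Their weights $R_t\theta_{i_t}$ sum to at most $R'(1-\tau)-R''$.
- All other terms are unchanged.

The net gain is at least $\tau^2\delta R'>0$, which contradicts optimality. ∎

Group the original channels other than $j$ by net reward, and sort each group by ascending $d_i$. A merged channel can be expanded into consecutive channels in any order. Lemma 4 therefore shows that some optimal list interleaves prefixes of these at most $r$ sequences.

Run the recursion (5) with backup $j$ only, and allow only the next channel of each sequence to be sensed. There are at most $(1+K/r)^r$ states, each with at most $r$ transitions. After one sort by $\sigma_i$, each value of $W$ takes $O(K)$ operations. Trying all $K$ backups and comparing with $W^*$ gives an optimal policy by Lemma 2. ∎

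### D. Proof of Theorem 3

We reduce from Vertex Cover [11]. The proof has four steps. We first encode the graph in an ordering problem, and then assign channel parameters. Next we show that the optimal policy lists every channel except a designated backup. Finally we relate its value to the ordering problem.

#### 1) The ordering problem

Take a graph with vertices $1,\dots,n$ and $m\ge1$ edges. Let $\nu$ be the size of a minimum vertex cover. Label the edges by the integers $e\in\{m+1,\dots,2m\}$, and put $H=2m+2$.

For an integer $y$, let $\chi_t(y)=1$ if $y$ labels an edge incident to vertex $t$, and $\chi_t(y)=0$ otherwise. Set $\chi_0=\chi_{n+1}=0$ and $f_t=\chi_t-\chi_{t-1}$.

For $1\le t\le n+1$ and $0\le y\le H$, create a *group* $(t,y)$ of

$$\mu_{t,y}=5+f_t(y-1)-2f_t(y)+f_t(y+1)$$

identical *base channels*. The groups with a given $t$ form *block* $t$. Note that $1\le\mu_{t,y}\le9$ and $\mu_{t,0}=\mu_{t,H}=5$. Create also one *edge channel* for each edge $e$.

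The number of these channels is $N=5(n+1)(H+1)+m\ge76$. By adding isolated vertices, we may assume $1/N\le\epsilon$. Put $M=N^8$. Give each channel a height $h$, a priority $a$ and a weight $w$:

| Channel | $h$ | $a$ | $w$ |
|---|---|---|---|
| base, in group $(t,y)$ | $y$ | $-\dfrac{tH-y}{N^4}+\dfrac{\mathbf 1\{y=H\}}{50M}$ | $1$ |
| edge $e$ | $e$ | $a_e=\dfrac{e(e+1)}{2(H+1)}$ | $1/M$ |

Base channels have $|a|\le N^{-3}$, and edge channels have $3/5\le a_e\le e/2$. For every channel, $h$, $|a|$ and $|h-a|$ are at most $N$.

For an order $\pi$ of these $N$ channels, write $i\prec l$ if $i$ precedes $l$. Define

$$P_e=\sum_{\text{base }i\prec e}\big[(e-h_i)^+-a_e\big],\qquad \Theta(\pi)=\sum_eP_e-M\sum_{\substack{i\prec l\\ i,l\text{ base}}}(a_l-a_i)^+ .$$

**Lemma 5.** $\max_\pi\Theta(\pi)=m-\nu/2$.

*Proof.* We first make each group contiguous. The function $\Theta$ is a sum over pairs, and pairs within a group contribute zero. Fix a group and the order of all channels outside it. Each member's contribution depends only on the gap it occupies among those channels. Move all members to the gap of the member with the largest contribution. This does not decrease $\Theta$, and it does not split any group that was already contiguous. Repeat for every group.

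Call $tH-y$ the *rank* of group $(t,y)$. If a group precedes one of smaller rank, the penalty in $\Theta$ is at least $N^4-1/50$. Since $\sum_eP_e\le N^3$, such an order has $\Theta<0$. As $m-\nu/2>0$, it suffices to consider orders in which the ranks are nondecreasing.

The only ties in rank are between $(t,0)$ and $(t+1,H)$, for $1\le t\le n$. Call vertex $t$ *selected* if $(t,0)$ comes first. Each selected vertex incurs the penalty $M\cdot25/(50M)=1/2$, and there is no other penalty.

Given the order of the base channels, the edge channels can be placed independently of one another. The sum of the increments of $P_e$ over block $t$ is

$$\sum_{y=0}^H\mu_{t,y}\big[(e-y)^+-a_e\big]=f_t(e). \tag{9}$$

Indeed, the constant part of $\mu_{t,y}$ contributes zero by the choice of $a_e$. For the rest, sum by parts and use that the second difference of $y\mapsto(e-y)^+$ is $\mathbf 1\{y=e\}$.

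By (9), blocks $1,\dots,t$ together contribute $\chi_t(e)$. The positions between groups are of three kinds.

- *Before or after all groups.* Here $P_e=0$.
- *Between the two tied groups of vertex $t$.* If $t$ is selected, then $P_e=\chi_t(e)$. Otherwise $P_e=\chi_t(e)-5(e-a_e)-5a_e<0$.
- *Any other position.* The preceding groups are blocks $1,\dots,t-1$ and the groups $(t,y)$ with $y\ge y_0$, for some $t$ and some $1\le y_0\le H$. As $y$ decreases, the increments change sign once, from negative to positive. So $P_e$ is largest at $y_0=H$ or $y_0=1$. Those two values are $\chi_{t-1}(e)-5a_e$ and $\chi_t(e)-5(e-a_e)$, and both are negative.

The best value of $P_e$ is thus $1$ if $e$ has a selected endpoint, and $0$ otherwise. Hence $\max\Theta$ is the maximum, over sets of selected vertices, of the number of covered edges minus half the number of selected vertices. Selecting an endpoint of an uncovered edge strictly increases this quantity. The maximum is therefore $m-\nu/2$. ∎

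#### 2) The channel parameters

Let

$$c=N^{-14},\qquad \beta=1/M,\qquad \lambda=1-\beta,\qquad s=M+5.$$

For each of the $N$ channels above, put $\omega_i=1+\lambda c(h_i-a_i)$ and

$$c_i=c,\qquad d_i=\omega_i/w_i,\qquad \theta_i=cw_i/\omega_i .$$

For a base channel, set $v_i=3+ch_i$. For an edge channel, set $\sigma_i=3+ch_i$, so that $v_i=\sigma_i+d_i$.

Since $|\omega_i-1|\le Nc$, we have $\theta_i\le2c$ and

$$\begin{aligned}&\text{base: } &&1<\sigma_i<3\le v_i<4,\\ &\text{edge: } &&3<\sigma_i<4,\quad M+2<v_i<M+4.\end{aligned} \tag{10}$$

Add one more channel, labeled $0$, with $\theta_0=\beta$ and $v_0=s+c_0/\beta$. Thus $\sigma_0=s$ and $K=N+1$. The remaining parameters depend on the class.

- *Class (a).* Set $c_0=c$, and set $b_i=v_0$ and $p_i=v_0-v_i$ for all $i$. Then $\gamma_0=c$. For $i\ne0$ we have $p_i>1$, so $\gamma_i<0$.
- *Class (b).* Set $c_0=(1+1/N)c$, and set $p_i=0$ and $b_i=v_i$ for all $i$. Then $\gamma_0=c_0$, and $\gamma_i=c$ for $i\ne0$.

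In both classes, $v_0<M+6$ and

$$\gamma_0\le2c,\qquad g_0=\beta s+\gamma_0<2,\qquad \max_{i\ne0}\gamma_i^+\le\gamma_0-c/N. \tag{11}$$

In (2), the pairs with $i=0$ have a negative numerator. For all other pairs, $\theta_j\le\beta$, $v_j-v_i\le M+3$ and $d_i\ge1-Nc$. Hence

$$\rho\le\frac{1+3/M}{1-Nc}\le1+\frac1N\le1+\epsilon .$$

For $i\ne0$, the index (6) has the two forms

$$\iota_{i0}=\lambda v_i+\beta s-d_i=\lambda\sigma_i+\beta s-\beta d_i. \tag{12}$$

Using the first form for base channels and the second for edge channels, we find

$$\iota_{i0}=A+\lambda ca_i,\qquad A:=3+2/M. \tag{13}$$

#### 3) The form of the optimal policy

**Lemma 6.** *$J^*=\max_\pi J(\pi,0)$, where $\pi$ ranges over the orders of all $N$ channels other than $0$. Every policy that never guesses channel $0$ is suboptimal.*

*Proof.* Take a policy that never guesses $0$. Replace each guess by sensing that channel and transmitting only if it is idle. By (1), (11) and Lemma 1, the original policy earns at most $W^*+\gamma_0-c/N$.

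Now let $\pi=(i_1,\dots,i_N)$ be in descending order of $\sigma_i$, and put $R=\prod_{i\ne0}q_i\ge1-2Nc$. For this order, each bracket in (4) equals $\iota_{i0}$. All reservation values are positive and $\sigma_0$ is the largest, so

$$W^*=\beta s+\lambda\sum_tR_t\theta_{i_t}\sigma_{i_t}.$$

The second form in (12) then gives

$$J(\pi,0)=W^*+R\gamma_0-\beta c\sum_{t=1}^NR_t\ge W^*+\gamma_0-4Nc^2-\frac{Nc}M>W^*+\gamma_0-\frac cN .$$

This proves the second claim. By Lemma 2, some list policy with backup $0$ is optimal.

If its list omits a channel $l\ne0$, append $l$. The existing terms of the sum in (4) do not change. The new bracket is at least $\iota_{l0}>2>g_0$, so the value strictly increases. The optimal list therefore contains all $N$ channels. ∎

#### 4) The value of an order

**Lemma 7.** *Let $\kappa=\lambda c^3/M$. There is a rational number $J_0$, computable in polynomial time, such that every order $\pi$ satisfies*

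$$|J(\pi,0)-J_0-\kappa\Theta(\pi)|\le\kappa/30.$$

*Proof.* Let $G_{il}=(h_l-h_i)^+$ if $i$ is a base channel and $l$ is an edge channel, and $G_{il}=0$ otherwise. By (10) and the definitions, $(\sigma_l-v_i)^+=cG_{il}$ for all $i,l\ne0$.

For $x\le s$ we have $W(x,\{0\})=\lambda x+\beta s$. Together with (13), this shows that the bracket of channel $i$ in (4) equals

$$A+\lambda c\Big(a_i+\mathbb E\big[\max_{l\succ i}X_lG_{il}\big]\Big),$$

where an empty maximum is $0$. Let $\xi=a_i+\max_{l\succ i}X_lG_{il}$ when $i$ is the first idle channel of $\pi$, and let $\xi=0$ when there is none. Then

$$J(\pi,0)=A(1-R)+Rg_0+\lambda c\,\mathbb E[\xi]. \tag{14}$$

We compare $\xi$ with the quadratic polynomial

$$\xi'=\sum_iX_ia_i+\sum_{i\prec l}X_iX_l(G_{il}-a_l).$$

Let $k$ be the number of idle channels in $\pi$. If $k\le2$, then $\xi=\xi'$. If $k\ge3$, then $|\xi-\xi'|\le(k^2+2)N\le11N\binom k3$. Since $\mathbb E\binom k3\le(2Nc)^3/6$, we get

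$$|\mathbb E[\xi]-\mathbb E[\xi']|\le15N^4c^3.$$

Next, $|\theta_i\theta_l-c^2w_iw_l|\le3Nc^3$ and $|G_{il}-a_l|\le2N$, and there are at most $N^2/2$ pairs. Therefore

$$\Big|\mathbb E[\xi]-\sum_i\theta_ia_i-c^2\Psi(\pi)\Big|\le18N^4c^3,\qquad \Psi(\pi):=\sum_{i\prec l}w_iw_l(G_{il}-a_l). \tag{15}$$

We split $M\Psi(\pi)$ by the type of each pair.

- *Two base channels.* Since $-a_l=-\min\{a_i,a_l\}-(a_l-a_i)^+$, these pairs give a constant independent of $\pi$, minus the penalty in $\Theta$.
- *A base channel before an edge channel.* These pairs give exactly $\sum_eP_e$.
- *An edge channel before a base channel.* These pairs give at most $N^2\cdot N^{-3}$ in absolute value.
- *Two edge channels.* These pairs give at most $N^3/M$ in absolute value.

Substitute into (14) and (15), and collect the terms that do not depend on $\pi$ in $J_0$. In units of $\kappa$, the total error is at most

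$$18N^4cM+N^{-1}+N^{-5}=18N^{-2}+N^{-1}+N^{-5}\le\frac2N<\frac1{30}.\qquad ∎$$

We can now finish the proof of Theorem 3. Lemmas 5–7 give

$$\Big|\frac{J^*-J_0}{\kappa}-\Big(m-\frac\nu2\Big)\Big|\le\frac1{30}.$$

Since $\frac15+\frac1{30}<\frac14$, an estimate of $J^*$ with error at most $\kappa/5$ determines $\nu$.

Divide all rewards and costs by $M+6$. This leaves $\rho$ unchanged and places all parameters in $[0,1]$, with denominators polynomial in $K$. The permitted error becomes

$$\frac{\lambda N^{-50}}{5(M+6)}\ge K^{-60}.$$

This proves the hardness claim.

Finally, Algorithm 1 is suboptimal on these instances. By Lemma 6, only candidate $0$ could be optimal. By (13), its order $\pi$ places all edge channels first and then sorts the base channels by descending priority. Hence $\Theta(\pi)=0$, whereas $m-\nu/2\ge1/2$. Lemma 7 gives $I_0\le J(\pi,0)<J^*$. ∎
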